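# Entire monotonicity and Hardy-Krause variation in growing dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In every fixed dimension $d$, least squares under entire monotonicity or bounded Hardy-Krause variation has risk $n^{-2/3}$, apart from a power of $\log n$ that grows with $d$. We determine what happens when $d$ grows with $n$. For Gaussian regression with uniform random design, fixed noise level and fixed variation bound, we find the minimax risk over both classes for all $d\le n$, up to a factor $(\log n)^C$ with $C$ absolute. It is given by a univariate extremal eigenvalue problem. When $d\sim\alpha\log n$ it equals $n^{-\gamma(\alpha)+o(1)}$, where $\gamma$ decreases continuously from $2/3$ to $1/2$. The constrained Hardy-Krause estimator is optimal throughout, up to the same factor. The tuning-free entirely monotone estimator is not: under in-sample loss it has the optimal exponent exactly when $\alpha\le\alpha_*$, where $0.1<\alpha_*<0.19$, and it is inconsistent when $\alpha>1$. The main tool is a two-sided bound, uniform in $d$, on the $L^2$ metric entropy of $d$-variate distribution functions. We also find the minimax exponent on lattices with a fixed number of levels per coordinate.

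## 1. Introduction

Suppose that $f^*:[0,1]^d\to\mathbb R$ is to be estimated from the observations
$$
y_i=f^*(x_i)+\xi_i,\qquad \xi_i\overset{\text{i.i.d.}}{\sim}\mathcal N(0,\sigma^2),\qquad i=1,\dots,n. \tag{1}
$$
Except in Section 4.3, the design points are i.i.d. uniform on $[0,1]^d$ and independent of the errors.

For $d=1$, isotonic regression and total variation denoising have risk of order $n^{-2/3}$ [18, 23]. Fang, Guntuboyina and Sen [8] extended both to $d\ge2$ through the least squares estimators (LSEs)
$$
\hat f_{\rm EM}\in\operatorname*{argmin}_{f\in\mathcal F^d_{\rm EM}}\sum_i(y_i-f(x_i))^2,\qquad
\hat f_{{\rm HK},V}\in\operatorname*{argmin}_{V_{\rm HK0}(f)\le V}\sum_i(y_i-f(x_i))^2 .
$$
Here $\mathcal F^d_{\rm EM}$ is the class of entirely monotone functions and $V_{\rm HK0}$ is the Hardy-Krause variation anchored at the origin. The second constraint also underlies the highly adaptive lasso [3]. For lattice designs, [8] bounds the risk of both LSEs by
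$$
C(d,\sigma,V)\,n^{-2/3}(\log n)^{(2d-1)/3}, \tag{2}
$$
and concludes that they avoid the curse of dimensionality "to some extent".

Similar bounds are known for random designs [4] and for a related class generated by tree ensembles [13]. The logarithmic gap between (2) and the lower bounds in [8] comes from the small ball problem for the Brownian sheet, which has recently been solved [5]. These results do not identify the rate when the order of the interactions grows with $n$. Even with constant one, (2) exceeds one as soon as $d>\frac12+\log n/\log\log n$. The standard bound with explicit dependence on $d$ is the Vapnik-Chervonenkis rate $\sqrt{d/n}$, which misses the exponent $2/3$ altogether.

This paper asks *to what extent* the curse of dimensionality is avoided. For a probability measure $\mu$ on $[0,1]$, let $\lambda_1(\mu)\ge\lambda_2(\mu)\ge\cdots$ be the eigenvalues of the kernel $\mu([0,\min(x,y)])$ on $L^2[0,1]$. Define
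$$
Z(s):=\sup_\mu\sum_k\lambda_k(\mu)^s,\qquad
r_{n,d}:=\inf_{1/2<s\le1}\Big(\frac{d\,Z(s)^d}{n}\Big)^{1/(1+s)}. \tag{3}
$$

Fix $V$ and $\sigma$. Theorem 4.1 shows that, for all $d\le n$, the minimax risk over functions of variation at most $V$, with or without entire monotonicity, is $r_{n,d}$ up to a factor $(\log n)^C$. The exponent $C$ does not depend on $d$, so (3) accounts for every factor that is exponential in the dimension. The estimator $\hat f_{{\rm HK},V}$ attains this rate. In particular, when $d/\log n\to\alpha<\infty$, the minimax risk is
$$
n^{-\gamma(\alpha)+o(1)},\qquad \gamma(\alpha):=\sup_{1/2<s\le1}\frac{1-\alpha\log Z(s)}{1+s}. \tag{4}
$$
The function $\gamma$ decreases strictly from $2/3$ to $1/2$. Thus the exponent $2/3$ survives exactly when $d=o(\log n)$, and the rate $\sqrt{d/n}$ is improved by a power of $n$ whenever $d=O(\log n)$.

Theorem 4.3 concerns $\hat f_{\rm EM}$, which has no tuning parameter. Up to a factor $(\log n)^C$, its worst-case in-sample risk is
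$$
r_{n,d}+p_{n,d},\qquad p_{n,d}:=\frac1n\sum_{j=0}^{d-1}\frac{(\log n)^j}{j!}. \tag{5}
$$
The second term reflects the design points that no other design point dominates. It causes two phase transitions: the estimator loses the optimal exponent at $d\sim\alpha_*\log n$, and it loses consistency at $d\sim\log n$.

We prove three further results. For $d=O(\log n)$, a LASSO with polynomially many columns comes arbitrarily close to the exponent (4) under in-sample loss. An analogue of (4) holds on lattices with a fixed number of levels per coordinate. For $d=o(\log n)$, the in-sample risk of $\hat f_{{\rm HK},V}$ is at most $n^{-2/3+o(1)}$ on every design.

Section 2 studies $Z$ and states the entropy bound. Section 3 treats computation, Section 4 states the risk results, and Section 5 relates the methods to earlier work. The proofs are in Sections 6–8.

## 2. Distribution functions and a univariate extremal problem

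We write $\ell=\log n$, and $\|\cdot\|$ for the norm of $L^2([0,1]^d)$. The positive constants $C,c$ are absolute, while $C_*,c_*$ may depend on $V$ and $\sigma$. None depends on $d$.

Let $a_z$ be the indicator of the orthant $[z,\mathbf 1]$. All regression functions are taken to be right-continuous, which loses nothing on a finite design [8, Section 3]. By [1, Theorem 3], such a function has finite Hardy-Krause variation if and only if
$$
f=f(\mathbf 0)+\int a_z\,d\mu(z) \tag{6}
$$
for a finite signed measure $\mu$ on $[0,1]^d\setminus\{\mathbf 0\}$. Then $V_{\rm HK0}(f)$ is the total variation of $\mu$, and $f$ is entirely monotone if and only if $\mu\ge0$. These facts may be taken as definitions. Let $\mathcal F^d_{\rm DF}$ be the class of distribution functions of probability measures on $[0,1]^d$.

The kernel in (3) is that of the operator $\Sigma_\mu=\int a_t\otimes a_t\,d\mu(t)$, so $Z(s)=\sup_\mu\operatorname{tr}\Sigma_\mu^s$. The results of this section are proved in Section 7.

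**Lemma 2.1.** *The function $Z$ is finite, nonincreasing and log-convex on $(1/2,1]$, with $Z(1)=1$. Moreover,*
$$
Z(s)=\frac1{\pi(2s-1)}+O(1)\ \text{ on }(1/2,1],\qquad \log Z(s)=2^{-(1+o(1))/(1-s)}\ \text{ as }s\uparrow1 .
$$
*In particular, $Z(s)\asymp1/(2s-1)$, and $\log Z(s)\ge e^{-C/(1-s)}$ for $s<1$.*

**Lemma 2.2.** *The function $\gamma$ is continuous, convex and strictly decreasing on $[0,\infty)$, and*
$$
\gamma(\alpha)=\frac23-\frac{2\alpha}3\log\frac e{3\pi\alpha}+o(\alpha)\quad(\alpha\downarrow0),\qquad
\gamma(\alpha)=\frac12+\frac{1+o(1)}{4\log_2\alpha}\quad(\alpha\to\infty).
$$
*For $n\ge2$ and $d\le n$, we have $n^{-\gamma(d/\ell)}\le r_{n,d}\le d\,n^{-\gamma(d/\ell)}$ and $(d/n)^{2/3}\le r_{n,d}\le(d/n)^{1/2}$. If also $d>\ell$, then $r_{n,d}\ge(d/n)^{1/2}n^{-C/\log(d/\ell)}$.*

A univariate problem can govern every dimension because its optimality condition is preserved by products. This condition is a form of Kiefer's equivalence theorem [14].

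**Lemma 2.3.** *Let $\mathcal A$ be a bounded subset of a separable Hilbert space, and let $0<s<1$. Suppose that $\Sigma$ maximizes $\operatorname{tr}\Sigma^s$ among mixtures of the operators $a\otimes a$, $a\in\mathcal A$, with a finite maximum. Let $\lambda_k$ be its positive eigenvalues and $e_k$ corresponding orthonormal eigenvectors. Then each $a\in\mathcal A$ lies in the closed span of the $e_k$, and*
$$
\sum_k\lambda_k^{s-1}\langle a,e_k\rangle^2\le\operatorname{tr}\Sigma^s. \tag{7}
$$

**Lemma 2.4.** *For $1/2<s<1$, the supremum defining $Z(s)$ is attained by a unique operator $\Sigma_s$. Its eigenfunctions have versions satisfying*
$$
\sum_k\lambda_k^se_k(x)^2\le Z(s)\qquad\text{for every }x\in[0,1]. \tag{8}
$$
*The function $H(s):=Z(s)^{-1}\sum_k\lambda_k^s\log(1/\lambda_k)$ is continuous, and $-H(s)$ is a subgradient of $\log Z$ at $s$. Also $H(s)\to0$ as $s\uparrow1$, and $H(s)\ge c/(2s-1)$ for $s\le3/4$.*

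Multiplying over coordinates gives (7) and (8) for $\Sigma_s^{\otimes d}$, with $Z(s)^d$ on the right. Let $\Pi$ be the projection onto the eigenfunctions of $\Sigma_s^{\otimes d}$ with eigenvalue at least $\tau$, and put $k=Z(s)^d\tau^{-s}$. Then, for all $z$ and $g$,
$$
\operatorname{rank}\Pi\le k,\qquad\|a_z-\Pi a_z\|^2\le k\tau,\qquad\|\Pi g\|_\infty^2\le k\|g\|^2 . \tag{9}
$$
The next theorem shows that these bounds lose very little. Let $N(\epsilon)$ be the $L^2$ covering number of $\mathcal F^d_{\rm DF}$, and let
$$
\Psi_d(\tau):=\inf_{1/2<s\le1}Z(s)^d\tau^{-s}.
$$

**Theorem 2.5.** *There are absolute constants $C,\epsilon_0>0$ such that, for all $d\ge1$ and $0<\epsilon\le\epsilon_0$,*
$$
\Lambda^{-C}\,d\,\Psi_d(\epsilon^2)\le\log N(\epsilon)\le C\Lambda\,d\,\Psi_d(\epsilon^2),\qquad\Lambda:=\log(d/\epsilon).
$$

The entropy bounds of Blei, Gao and Li [6] are more precise for fixed $d$, but their constants depend on $d$. We will use two direct consequences of the definitions:
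$$
d\,\Psi_d(r_{n,d})=n\,r_{n,d},\qquad\sqrt\kappa\,\Psi_d(\tau)\le\Psi_d(\tau/\kappa)\le\kappa\,\Psi_d(\tau)\quad(\kappa\ge1). \tag{10}
$$

## 3. Computational feasibility

The LASSO used in [8] to compute $\hat f_{{\rm HK},V}$ has up to $\sum_{j\le d}\binom nj$ columns. This bound is superpolynomial when $d$ grows. A sparse grid (see [7]) reduces the number of columns, at the price of a slightly larger variation bound.

**Proposition 3.1.** *Fix $\alpha,\delta>0$. There is $A=A(\alpha,\delta)$ such that, for $n\ge A$ and $d\le\alpha\log n$, an explicit set $\mathcal S\subset[0,1]^d$ of at most $n^A$ points has the following property. Every $f$ with $V_{\rm HK0}(f)\le V$ is within $L^2$ distance $V/\sqrt n$ of the class*
$$
\Big\{b+\sum_{z\in\mathcal S}\beta_za_z:\ b\in\mathbb R,\ \sum_{z\in\mathcal S}|\beta_z|\le n^\delta V\Big\}.
$$

We write $\hat f_{\mathcal S}$ for the LSE over this class. It solves a convex quadratic program of polynomial size.

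## 4. Risk results

Let $\|f\|_n^2=n^{-1}\sum_if(x_i)^2$. The risk $\mathcal R(\hat f,f^*)$ is the expectation of either the in-sample loss $\|\hat f-f^*\|_n^2$ or the integrated loss $\|\hat f-f^*\|^2$. Let $\mathfrak M_{\rm HK}$ be the minimax risk over $\{V_{\rm HK0}(f^*)\le V\}$, and let $\mathfrak M_{\rm EM}$ be the minimax risk over the entirely monotone members of this class. Throughout, $V,\sigma>0$ are fixed.

### 4.1. The minimax risk and the estimator $\hat f_{{\rm HK},V}$

**Theorem 4.1.** *Consider the uniform random design and either loss. For all $n\ge n_0(V,\sigma)$ and $1\le d\le n$,*
$$
(\log n)^{-C}r_{n,d}\le\mathfrak M_{\rm EM}\le\mathfrak M_{\rm HK}\le\sup_{V_{\rm HK0}(f^*)\le V}\mathcal R(\hat f_{{\rm HK},V},f^*)\le C_*\,r_{n,d}\log n .
$$
*In the setting of Proposition 3.1, the in-sample risk of $\hat f_{\mathcal S}$ over the same class is at most $C_*n^\delta r_{n,d}\log n$.*

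Lemma 2.2 turns this into explicit rates.

**Corollary 4.2.** *In the setting of Theorem 4.1, up to factors $(\log n)^{O(1)}$, both minimax risks equal*

1. $n^{-2/3}\Big(\dfrac{(e+o(1))\log n}{3\pi d}\Big)^{2d/3}$ *if $d=o(\log n)$;*
2. $n^{-\gamma(d/\log n)}$ *if $d=O(\log n)$;*
3. $\sqrt{d/n}$ *if $n^\delta\le d\le n$ for a fixed $\delta>0$.*

For the upper bound, we separate the noise in the range of $\Pi$ from the remaining noise, which is nearly orthogonal to every orthant. The pointwise inequality (8) transfers (9) to the random design. For the lower bound, we count the eigenvalues of $\Sigma_s^{\otimes d}$ by exponential tilting and turn the count into a packing by a volume argument.

### 4.2. Risk results for $\hat f_{\rm EM}$

**Theorem 4.3.** *Consider the uniform random design and the in-sample loss. For all $n\ge n_0(V,\sigma)$ and $1\le d\le n$,*
$$
(\log n)^{-C}(r_{n,d}+p_{n,d})\le\sup_{f^*\in\mathcal F^d_{\rm EM}:\,V_{\rm HK0}(f^*)\le V}\mathcal R(\hat f_{\rm EM},f^*)\le(\log n)^{C}(r_{n,d}+p_{n,d}).
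$$
*Moreover, $\mathcal R(\hat f_{\rm EM},f^*)\ge\sigma^2p_{n,d}/(2e)$ for every $f^*$.*

**Corollary 4.4.** *In the setting of Theorem 4.3, let $d/\log n\to\alpha$, and put $\beta(\alpha)=1-\alpha+\alpha\log\alpha$.*

1. *If $\alpha\le1$, the worst-case risk of $\hat f_{\rm EM}$ is $n^{-\min\{\gamma(\alpha),\beta(\alpha)\}+o(1)}$.*
2. *The equation $\beta=\gamma$ has a unique solution $\alpha_*$ in $[0,1]$, and $0.1<\alpha_*<0.19$. The estimator has the minimax exponent if and only if $\alpha\le\alpha_*$.*
3. *If $\alpha>1$, then $\liminf_n\inf_{f^*}\mathcal R(\hat f_{\rm EM},f^*)\ge\sigma^2/(2e)$.*

Adding the constraint $V_{\rm HK0}(f)\le V$ to $\hat f_{\rm EM}$ restores the upper bound of Theorem 4.1, by the same proof. In [8] this modification improves only a lower-order term. In high dimension it can decide whether the estimator is consistent.

The difficulty in Theorem 4.3 is that no bound on the variation of $\hat f_{\rm EM}$ is available in advance. We construct a short vector with total sum zero whose orthant sums dominate those of the residual noise. Adding it to the basic inequality removes the need for such a bound.

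### 4.3. Fixed designs

Here the loss is in-sample. For $m\ge2$ and $0<s<1$, define $Z_m(s)$ like $Z(s)$, with $\mu$ supported on $\{0,1/m,\dots,(m-1)/m\}$.

**Theorem 4.5.** *Fix $m\ge2$, take the design $\{0,1/m,\dots,(m-1)/m\}^d$, and let $n=m^d\to\infty$. Then $\mathfrak M_{\rm EM}$, $\mathfrak M_{\rm HK}$ and the worst-case risk of $\hat f_{{\rm HK},V}$ all equal $n^{-\gamma_m+o(1)}$, where*
$$
\gamma_m=\sup_{0<s<1}\frac{1-\log Z_m(s)/\log m}{1+s}.
$$

Since $Z_m\le Z$, we have $\gamma_m>1/2$ even when all covariates are binary. Numerically, $\gamma_2\approx0.57$.

**Theorem 4.6.** *For every $d\ge1$, every design of $n\ge3$ points, and every $f^*$ with $V_{\rm HK0}(f^*)\le V$,*
$$
\mathcal R(\hat f_{{\rm HK},V},f^*)\le C_*\inf_{1/2<s<1}\Big(\frac{d\log n}n\Big(\frac C{2s-1}\Big)^d\Big)^{1/(1+s)} .
$$
*This bound is $n^{-2/3+o(1)}$ when $d=o(\log n)$.*

## 5. On widths, tensor products and the rate $r_{n,d}$

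L. Zhang [24] showed that Kolmogorov widths determine the minimax risk over the absolute convex hull of a finite dictionary, up to logarithmic factors in its size. Our splitting of the noise follows this principle. The task here is to evaluate the widths for all $d$, and to handle positive mixtures and random designs.

Tensorization has been applied to orthants before. Matoušek, Nikolov and Talwar [19] used the multiplicativity of the $\gamma_2$ factorization norm, which corresponds to the endpoint $s=1/2$. In growing dimension the whole range of $s$ is needed.

For tensor product Hilbert spaces, approximation numbers with explicit dependence on $d$ are studied in [15, 16]. The representation of tensor product eigenvalues by sums of independent variables appears in [17]. In those problems the operator is given, whereas here it must be optimized. Lebesgue measure, which leads to the Brownian sheet, is asymptotically extremal as $s\downarrow1/2$. It is far from extremal near $s=1$, since its operator has trace $1/2$.

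Several questions remain. We have no closed form for $Z$, and we do not determine the exact power of $\log n$. The exponent for the worst design when $d\asymp\log n$ is left open, as is computation when $d/\log n\to\infty$.

## 6. Proofs of risk results

### 6.1. Preliminaries

Write $r=r_{n,d}$. We identify a function with its vector of values on the design, and write $|v|$ for the Euclidean norm. Call $O_z=\{i:x_i\in[z,\mathbf 1]\}$ an *orthant set*. There are at most $(n+1)^d$ such sets. For $v\in\mathbb R^n$ put $v(O)=\sum_{i\in O}v_i$, and let $[n]=\{1,\dots,n\}$.

Below, $Q$ is an orthogonal projection of $\mathbb R^n$ whose range contains the constants, and
$$
\rho(Q):=\max_z|(I-Q)a_z| .
$$

**Lemma 6.1.** *Fix the design. Let $\hat f$ be the LSE over a class of functions of variation at most $V'$, and let $\tilde f$ belong to that class. Then*
$$
\mathbb E|\hat f-f^*|^2\le C\big(|\tilde f-f^*|^2+\sigma^2\operatorname{rank}Q+\sigma V'\rho(Q)\sqrt{d\ell}\big).
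$$

*Proof.* We have $|\hat f-f^*|^2\le|\tilde f-f^*|^2+2\langle\xi,\hat f-\tilde f\rangle$. By (6),
$$
\langle\xi,\hat f-\tilde f\rangle\le|Q\xi|\,|\hat f-\tilde f|+2V'\max_z|\langle\xi,(I-Q)a_z\rangle| . \tag{11}
$$
Use $|\hat f-\tilde f|\le|\hat f-f^*|+|\tilde f-f^*|$, solve the quadratic inequality, and apply the Gaussian maximal inequality. ∎

The next two lemmas are proved in Section 8. Let $\mathcal G=\{0,n^{-5},2n^{-5},\dots,1\}^d$.

**Lemma 6.2.** *Let $d\le n$. The uniform design has the following properties on an event $\mathcal E$ of probability at least $1-2n^{-2}$.*

1. *Each $O_z$ equals $O_{z'}$ for some $z'\in\mathcal G$ with $\|z-z'\|_\infty\le n^{-5}$.*
2. *There is $Q$ with $\operatorname{rank}Q\le3nr$ and $\rho(Q)\le Cnr\sqrt{\ell/d}$.*

**Lemma 6.3.** *Let $\eta\le\epsilon$ and $n\eta^2\ge C$. If $\log N(\eta)\ge2n\eta^2$ and $\log N(\epsilon)\le n\eta^2$, then $\mathfrak M_{\rm EM}\ge c_*\eta^4/\epsilon^2$ for either loss. The same holds for a fixed design and the in-sample loss, with covering numbers taken in $\|\cdot\|_n$.*

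### 6.2. Proof of Theorem 4.1

*In-sample upper bounds.* Apply Lemma 6.1 with the projection of Lemma 6.2 on $\mathcal E$, and with $Q=I$ off $\mathcal E$. For $\hat f_{{\rm HK},V}$ take $\tilde f=f^*$. For $\hat f_{\mathcal S}$ take the approximation from Proposition 3.1. This gives both bounds.

*Integrated loss.* Let $\mathcal H$ consist of the functions $\int a_z\,d\mu$ with $\mu$ of total variation at most one. This class is convex, symmetric and bounded by one. With independent random signs $\varepsilon_i$, put
$$
\psi(t)=\mathbb E\sup_{h\in\mathcal H,\,\|h\|\le t}\Big|\frac1n\sum_i\varepsilon_ih(x_i)\Big| .
$$
Symmetrization and contraction give $\mathbb E\sup\|h\|_n^2\le t^2+8\psi(t)$, the supremum being over the same set. Splitting the signs as in (11) gives
$$
\psi(t)\le\sqrt{3r\,(t^2+8\psi(t))}+Cr\ell .
$$
Hence $\psi(t)\le C(t\sqrt r+r\ell)$, and $\psi(t)\le t^2$ when $t^2$ is a large constant times $r\ell$.

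For a star-shaped class bounded by one, [21, Theorem 14.1] states that $\psi(t)\le t^2$ implies $\|h\|^2\le2\|h\|_n^2+t^2$ for all $h$ in the class, with probability at least $1-Ce^{-cnt^2}$.

Write $\Delta=\hat f_{{\rm HK},V}-f^*=b+g$, with $b$ constant and $g\in2V\mathcal H$. If $|b|\ge4V$, then $|b|/2\le|\Delta(x)|\le3|b|/2$ for all $x$, so $\|\Delta\|^2\le9\|\Delta\|_n^2$. Otherwise $\Delta\in6V\mathcal H$, so $\Delta$ is bounded by $6V$ and the preceding comparison applies. Thus $\mathbb E\|\Delta\|^2\le9\,\mathbb E\|\Delta\|_n^2+CV^2r\ell$.

*Lower bound.* Let $A$ exceed the exponent in Theorem 2.5 by one, and put $\eta^2=r\ell^{-A}$ and $\epsilon_1^2=r\ell^{2A+4}$. Since $r\ge n^{-2/3}$, we have $n\eta^2\to\infty$ uniformly in $d$. For large $n$, Theorem 2.5 and (10) give
$$
\log N(\eta)\ge(2\ell)^{1-A}nr\ge2n\eta^2 .
$$
If $\epsilon_1\le\epsilon_0$, they also give $\log N(\epsilon_1)\le C\ell^{-A-1}nr\le n\eta^2$. If $\epsilon_1>\epsilon_0$, then $N(\epsilon_1/\epsilon_0)=1$. Lemma 6.3 with $\epsilon=\epsilon_1/\epsilon_0$ yields $\mathfrak M_{\rm EM}\ge c_*r\ell^{-4A-4}$. ∎

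### 6.3. Proofs of Theorem 4.3 and Corollary 4.4

Let $v(z)=\prod_j(1-z_j)$, and let $\Gamma$ be a sum of $d$ independent standard exponential variables. Then $v(x_1)$ is distributed as $e^{-\Gamma}$, and $p_{n,d}=\mathbb P(\Gamma\ge\ell)$.

*Lower bound.* Call $x_i$ maximal if $O_{x_i}=\{i\}$. At such a point the fit can be raised without changing any other fitted value, so $\hat f_{\rm EM}(x_i)\ge y_i$. The squared error there is at least $(\xi_i)_+^2$, which has mean $\sigma^2/2$. The probability that $x_i$ is maximal is
$$
\mathbb E(1-v(x_i))^{n-1}\ge e^{-1}\,\mathbb P(v(x_i)\le1/n)=e^{-1}p_{n,d}.
$$
Together with Theorem 4.1, this proves both lower bounds.

*Upper bound.* Put $\bar p=p_{n,d+1}\le(1+\ell)p_{n,d}$ and $B=\ell^{11}n(r+\bar p)$. Since $\hat f_{\rm EM}$ is a projection onto a convex set containing $f^*$, the error $\Delta=\hat f_{\rm EM}-f^*$ satisfies $|\Delta|^2\le\langle\xi,\Delta\rangle$. In particular $|\Delta|\le|\xi|$. This suffices if $B>n/\ell^2$, and also if $d>\ell$, where $p_{n,d}\ge c$. Otherwise we use the following lemma, proved in Section 8.

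**Lemma 6.4.** *Let $n\ge C$, $d\le\ell$ and $B\le n/\ell^2$. With probability at least $1-C\ell^{12}\bar p$, there is $\omega\in\mathbb R^n$, depending only on the design, such that $\omega([n])=0$, $|\omega|^2\le C\ell^{11}B$, and*
$$
c\min\{\sqrt{\#O},\,\#O^c,\,B\}\le\omega(O)\le C\ell^3B\qquad\text{for every orthant set }O .
$$

Condition on a design satisfying Lemmas 6.2 and 6.4, and put $\zeta=(I-Q)\xi$. Then $\zeta([n])=0$. Each $\zeta(O)$ is centered Gaussian with standard deviation at most $\sigma\min\{\sqrt{\#O},\sqrt{\#O^c},B\}$. There are at most $e^{2\ell^2}$ orthant sets. So for large $n$, with probability at least $1-n^{-2}$, we have $|\zeta(O)|\le\ell^2\omega(O)$ for all $O$.

On this event, $u=\ell^2\omega-\zeta$ satisfies $u([n])=0$ and $0\le u(O)\le C\ell^5B$. By (6), $\langle u,\hat f_{\rm EM}\rangle\ge0$ and $\langle u,f^*\rangle\le CV\ell^5B$. Since $\xi=Q\xi+\ell^2\omega-u$,
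$$
|\Delta|^2\le|Q\xi+\ell^2\omega|\,|\Delta|+CV\ell^5B,\qquad\text{so}\qquad|\Delta|^2\le2|Q\xi|^2+C_*\ell^{15}B .
$$
On the exceptional events we use $|\Delta|\le|\xi|$. They contribute at most $C\sigma^2(\ell^{12}\bar p+1/n)$ to the risk. This proves Theorem 4.3.

For Corollary 4.4, note that $p_{n,d}=\mathbb P(\mathrm{Poisson}(\ell)<d)$. This tends to one if $\alpha>1$. By Stirling's formula it is $n^{-\beta(\alpha)+o(1)}$ if $\alpha\le1$. We have $\beta>2/3$ on $[0,0.1]$ and $\beta<1/2$ on $[0.19,1]$. On $[0.1,0.19]$, convexity shows that the one-sided derivatives of $\gamma$ are at least
$$
\frac{\gamma(\alpha)-2/3}{\alpha}\ge-\frac1{6\alpha}>\log\alpha=\beta'(\alpha).
$$
Hence $\beta-\gamma$ has exactly one zero, where it changes sign. ∎

### 6.4. Proof of Theorem 4.5

The lattice vectors $a_{i/m}$ have the same normalized inner products as the functions $a_{i/m}$ in $L^2[0,1]$. Lemma 2.3 therefore gives the first two bounds in (9) for $\|\cdot\|_n$, with $Z_m$ in place of $Z$. Take $\tau=(Z_m(s)^d/n)^{1/(1+s)}$, so that $k=n\tau$, and adjoin the constants to the range of $\Pi$. Lemma 6.1 bounds the risk by $C_*\tau\sqrt{d\ell}$. This proves the upper bound.

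For the lower bound, define $H$ from $Z_m$. The proof of Lemma 2.4 shows that $H$ is continuous on $(0,1)$ and that $-H$ is a subgradient of $\log Z_m$. As $s\downarrow0$, we have $H(s)\ge\log Z_m(s)\to\log m$. As $s\uparrow1$, both $H$ and $\log Z_m$ tend to zero, because $1\le Z_m\le Z$. So some $s\in(0,1)$ solves
$$
\log Z_m(s)+(1+s)H(s)=\log m .
$$
For this $s$, the number $\tau$ above equals $e^{-dH(s)}$. Both $1/\tau$ and $n\tau$ are positive powers of $n$, and $\tau\ge n^{-\gamma_m}$.

We now use the constructions of Section 7.3 for $\Sigma_s^{\otimes d}$. Tilting as in (14) and Jensen's inequality give
$$
\Phi\ge n\tau\,\mathbb Ee^{-|Y|}\ge n\tau e^{-O(\sqrt d)} .
$$
Take $k=\lceil\Phi/2\rceil$ orthant indicators $g_i$ satisfying (13). The functions $k^{-1}\sum_iu_ig_i$, $u\in[0,1]^k$, are restrictions of distribution functions to the lattice. The set of $u$ mapped into a given ball of radius $\epsilon$ has volume at most $(16\pi e\epsilon^2/\tau)^{k/2}$. Hence $\log N(c\sqrt\tau)\ge\Phi/2$.

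On the other hand, (12) gives $\log N(2\epsilon)\le C\ell Z_m(s)^d\epsilon^{-2s}$ for $1/n\le\epsilon\le1$. For small fixed $\delta>0$, Lemma 6.3 therefore applies with $\eta^2=\tau n^{-\delta}$ and $\epsilon^2=4\tau n^{2\delta/s}$. Letting $\delta\downarrow0$ proves the lower bound. ∎

### 6.5. Proof of Theorem 4.6

We use Macaev's theorem [9, Chapter III]: for $1<p\le2$, triangular truncation of a matrix increases its Schatten $p$-norm by a factor of at most $C/(p-1)$.

Let $\mu$ be a finitely supported probability measure on $[0,1]^d$. The matrix $(n^{-1/2}a_z(x_i)\mu(\{z\})^{1/2})_{i,z}$ is obtained from a rank-one matrix of norm one by $d$ entrywise multiplications, with multipliers $\mathbb I\{x_{ij}\ge z_j\}$. Each multiplication is a triangular truncation, after ordering rows and columns jointly by their $j$th coordinates and padding with zeros. Taking $p=2s$, every mixture $\Sigma$ of the operators $a_z\otimes a_z$, formed with the empirical inner product, satisfies
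$$
\operatorname{tr}\Sigma^s\le\Big(\frac C{2s-1}\Big)^{2sd}\le\Big(\frac{C'}{2s-1}\Big)^d=:T .
$$
Lemma 2.3 gives $Q$ with $\operatorname{rank}Q\le k+1$ and $\rho(Q)^2\le nk\tau$, where $k=T\tau^{-s}$. Apply Lemma 6.1 with $\tau=(d\ell T/n)^{1/(1+s)}$. For the last assertion, fix $s$ arbitrarily close to $1/2$. ∎

## 7. Proofs of results from Sections 2 and 3

### 7.1. Proofs of Lemmas 2.1 and 2.2

We have $\operatorname{tr}\Sigma_\mu=1-\delta$, where $\delta=\int t\,d\mu(t)$. This gives $Z(1)=1$ and monotonicity. Log-convexity follows from Hölder's inequality.

We use two facts. First, $\operatorname{tr}\Sigma^s\le\sum_k\langle u_k,\Sigma u_k\rangle^s$ for every orthonormal basis $(u_k)$, by Jensen's inequality. Second, subtracting a constant from each $a_t$ leaves the quadratic form of $\Sigma_\mu$ unchanged on functions of mean zero. The resulting operator $\tilde\Sigma$ therefore has eigenvalues $\tilde\lambda_k\ge\lambda_{k+1}$.

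*Behavior near $1/2$.* Lebesgue measure has $\lambda_k=(\pi(k-\frac12))^{-2}$, which gives the lower bound. In the basis $e^{i\pi(2k+1)x}$, $k\in\mathbb Z$, the coefficients of $a_t-\frac12$ have modulus $|\pi(2k+1)|^{-1}$ for every $t$. Thus
$$
Z(s)\le1+\sum_{k\in\mathbb Z}|\pi(2k+1)|^{-2s}=\frac1{\pi(2s-1)}+O(1).
$$

*Behavior near $1$.* Put $\eta=1-s\le1/8$. Let $\mu$ give mass $\sqrt u$ to the point $\sqrt u$ and the remaining mass to $0$. Its two eigenvalues have sum $1-u$ and product $u(1-\sqrt u)^2$. Subtracting the constant one shows that $\lambda_2\le u$. Hence
$$
Z(s)\ge1-2u+u^s(1-\sqrt u)^2 .
$$
For fixed $\kappa>2$, the choice $u=\kappa^{-1/\eta}$ gives $Z(s)\ge1+(\kappa-2-o(1))\kappa^{-1/\eta}$. This is the required lower bound.

For the upper bound, take any $\mu$ with $\delta>0$ and subtract the constant one. Then $b:=\sum_{k\ge2}\lambda_k\le\operatorname{tr}\tilde\Sigma=\delta$. The normalized Haar function of $I=[k2^{-j},(k+1)2^{-j})$ satisfies
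$$
\langle1-a_t,h_I\rangle^2\le\mathbb I\{t\in I\}\min\{2^{-j},\,t/\max(k,1)\}.
$$
So the diagonal entries $c_k$ of $\tilde\Sigma$ at level $j$ obey $\sum_kc_k\le2^{-j}$ and $\sum_k\max(k,1)c_k\le\delta$. Hölder's inequality gives $\sum_kc_k^{3/4}\le C\min\{2^{-j/2},\delta^{3/4}\}$. Summing over levels, and including the constant function, yields $\sum_{k\ge2}\lambda_k^{3/4}\le C\delta^{3/4}\log(e/\delta)$.

Put $G=C\delta^{-1}\log^4(e/\delta)$. Another use of Hölder's inequality gives
$$
\sum_{k\ge2}\lambda_k^s\le b^{1-4\eta}\delta^{4\eta}G^\eta\le\tfrac12(b+\delta)G^\eta .
$$
Also $\lambda_1^s\le1-s(b+\delta)$. Therefore $\operatorname{tr}\Sigma_\mu^s>1$ forces $G\ge(2s)^{1/\eta}$, and hence $\delta\le2^{-(1+o(1))/\eta}$. In that case $\operatorname{tr}\Sigma_\mu^s-1\le\delta G^\eta\le C\delta^{1-2\eta}$. This proves Lemma 2.1.

For Lemma 2.2, $\gamma$ is a supremum of nonincreasing affine functions. With $\epsilon=s-\frac12$ and $\eta=1-s$,
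$$
\frac23-\gamma(\alpha)=\inf_s\frac{\frac23\epsilon+\alpha\log Z(s)}{\frac32+\epsilon},\qquad
\gamma(\alpha)-\frac12=\sup_s\frac{\frac12\eta-\alpha\log Z(s)}{2-\eta}.
$$
As $\alpha\downarrow0$, only $\epsilon=O(\alpha\log(1/\alpha))$ matters in the infimum. There $\log Z(s)=-\log(2\pi\epsilon)+O(\epsilon)$, and the leading expression is minimized at $\epsilon=3\alpha/2$.

As $\alpha\to\infty$, positivity in the supremum requires $\eta\le(1+o(1))/\log_2\alpha$. For $\eta=\kappa/\log_2\alpha$ with fixed $0<\kappa<1$, we have $\alpha\log Z(s)=o(\eta)$. This proves both expansions. With convexity, they imply continuity and strict monotonicity.

The first two pairs of bounds on $r_{n,d}$ follow from (3). For the last bound, only $s$ with $Z(s)^d\le n$ matter. For these $s$, Lemma 2.1 gives $1-s\le C/\log(d/\ell)$, and $(d/n)^{1/(1+s)}\ge(d/n)^{1/2}n^{-(1-s)}$. ∎

### 7.2. Proofs of Lemmas 2.3 and 2.4

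There is $c_s>0$ such that
$$
x^s=c_s\int_0^\infty\log(1+x/u)\,u^{s-1}du,\qquad sx^{s-1}=c_s\int_0^\infty\frac{u^{s-1}}{x+u}\,du .
$$
For $w>0$, the operator $(\Sigma+w\,a\otimes a)/(1+w)$ is again a mixture. Maximality and the determinant formula for a rank-one perturbation give
$$
c_s\int_0^\infty\log\big(1+w\langle a,(\Sigma+u)^{-1}a\rangle\big)u^{s-1}du\le\big((1+w)^s-1\big)\operatorname{tr}\Sigma^s .
$$
Divide by $w$ and let $w\downarrow0$, using monotone convergence. A component of $a$ in the kernel of $\Sigma$ would make the left side infinite. The limit is therefore (7), which proves Lemma 2.3.

For Lemma 2.4, the map $t\mapsto a_t\otimes a_t$ is norm-continuous, so the operators $\Sigma_\mu$ form a compact convex set. We have $\lambda_k\le(Z(s')/k)^{1/s'}$ for every $s'>1/2$. Thus $\operatorname{tr}\Sigma^s$ and its derivative in $s$ are jointly continuous in $(s,\Sigma)$, and a maximizer exists.

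Suppose that $\Sigma'$ and $\Sigma''$ are maximizers, and take an eigenbasis of their average $\Sigma$. For each basis vector $e$,
$$
2\langle e,\Sigma e\rangle^s\ge\langle e,\Sigma'e\rangle^s+\langle e,\Sigma''e\rangle^s\ge\langle e,(\Sigma')^se\rangle+\langle e,(\Sigma'')^se\rangle .
$$
Summing shows that equality holds throughout. By strict concavity, each $e$ is an eigenvector of both operators with the same eigenvalue. So the maximizer is unique. It is then continuous in $s$, and so is $H$.

The convex function $t\mapsto\log\operatorname{tr}\Sigma_s^t$ lies below $\log Z$ and touches it at $s$. Hence $-H(s)$ is a subgradient. For $s>3/4$ this gives $H(s)\le\log Z(2s-1)/(1-s)$, which tends to zero as $s\uparrow1$. For $s$ near $1/2$, comparison with the point $2s-\frac12$ gives $H(s)\ge c/(2s-1)$. For the remaining $s\le3/4$, use $H(s)\ge\log Z(3/4)>0$.

To prove (8), fix the maximizing $\mu$ and let $b_x(t)=\mathbb I\{t\le x\}$, an element of $L^2(\mu)$. For a probability measure $\nu$ on $[0,1]$, put $F(t)=\nu([0,t))$. The operator $\int b_x\otimes b_x\,d\nu(x)$ has kernel $\langle a_{F(t)},a_{F(t')}\rangle$. Its positive eigenvalues are thus those of $\Sigma_{\mu\circ F^{-1}}$. The sum of their $s$th powers is at most $Z(s)$, with equality when $\nu$ is Lebesgue measure.

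So Lemma 2.3 applies to the family $\{b_x\}$. The relevant eigenvectors are $\phi_k(t)=\lambda_k^{-1/2}\langle a_t,e_k\rangle$. For the versions $e_k=\lambda_k^{-1}\Sigma_se_k$, we have $\langle b_x,\phi_k\rangle_{L^2(\mu)}=\lambda_k^{1/2}e_k(x)$. Now (7) becomes (8). ∎

### 7.3. Proof of Theorem 2.5

*Upper bound.* Take $s<1$ and $\tau=\epsilon^2$ in (9), and let $f$ be a mixture of orthant indicators from a set of size $J$. The projection $\Pi f$ lies in a unit ball of dimension at most $k$. Following Maurey [20], sample $\lceil k\rceil$ independent corners from the mixing measure. The average of their residuals $a_z-\Pi a_z$ has mean $f-\Pi f$ and mean squared deviation at most $\epsilon^2$. These mixtures therefore have a $2\epsilon$-net of log-cardinality at most
$$
k\log(3/\epsilon)+\lceil k\rceil\log J. \tag{12}
$$
Rounding all corners to a grid of mesh at most $\epsilon^2/d$ costs a further $\epsilon$, and gives $\log J\le Cd\Lambda$. Take the infimum over $s$ and rescale $\epsilon$ using (10).

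*From eigenvalues to packings.* Let $1\le q<d$ and $\tau\le1$. Let $\Sigma$ be a mixture of the operators $a_z\otimes a_z$ in dimension $d-q$, and put
$$
\Phi=\sum_j\min\{1,\lambda_j(\Sigma)/\tau\},\qquad k=\lceil\Phi/2\rceil .
$$
Every subspace of dimension less than $k$ is at squared distance at least $k\tau/2$ from some $a_z$. For $k=1$, take $z=\mathbf 0$. For $k\ge2$, the average squared distance under the mixing measure is at least
$$
\sum_{j\ge k}\lambda_j\ge\tau(\Phi-k+1)\ge k\tau/2 .
$$
Successive selection gives orthant indicators $g_1,\dots,g_k$ whose Gram matrix $G$ satisfies
$$
\det G\ge(k\tau/2)^k. \tag{13}
$$

Write $x=(x',x'')$ with $x''\in[0,1]^q$. For $u\in[0,1]^{k\times q}$, consider the distribution function
$$
f_u(x)=\frac1k\sum_{i=1}^kg_i(x')\prod_{j=1}^q\Big(1-u_{ij}\,\mathbb I\{x_j''<\tfrac1{2q}\}\Big).
$$
The set where only the $j$th coordinate of $x''$ is below $1/(2q)$ has measure at least $1/(4q)$. Hence
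$$
\|f_u-f_{u'}\|^2\ge\frac1{4qk^2}\sum_j(u-u')_{\cdot j}^\top\, G\,(u-u')_{\cdot j}.
$$
The unit ball of $\mathbb R^D$ has volume at most $(2\pi e/D)^{D/2}$. So the set of $u$ mapped into a given ball of radius $\epsilon$ has volume at most $(64\pi e\epsilon^2/\tau)^{kq/2}$. From now on let $\tau=64\pi e^3\epsilon^2$. Then
$$
\log N(\epsilon)\ge kq\ge q\Phi/2 .
$$

*Counting eigenvalues.* Choose $\epsilon_0$ so that $\Lambda\ge3$ and $L:=\log(1/\tau)\in[1,2\Lambda]$. If $d\le2$, the choice $2s-1=1/\Lambda$ gives $\Psi_d(\epsilon^2)\le C\Lambda^2/\epsilon$. The classical bound $\log N(\epsilon)\ge c/\epsilon$ for univariate monotone functions then suffices.

Let $d\ge3$, $q=\lceil d/\Lambda\rceil$ and $d_1=d-q-1\ge d/4$. By Lemma 2.4 there is $s\in(1/2,1)$ with $d_1H(s)=L$. The same lemma gives $1/(2s-1)\le CL$ and $d_1\log Z(s)\le L$. Since $q+1\le2+d/\Lambda$, it follows that
$$
\Psi_d(\epsilon^2)\le CZ(s)^d\tau^{-s}\le C\Lambda^2Z(s)^{d_1}\tau^{-s}.
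$$
It remains to find $\Sigma$ with $\Phi\ge\Lambda^{-C}Z(s)^{d_1}\tau^{-s}$.

Take $\Sigma=\Sigma_s^{\otimes d_1}\otimes\Sigma_{\rm Leb}$, where the last factor comes from Lebesgue measure. Its eigenvalues satisfy $\sum_j\min\{1,x\lambda_j(\Sigma_{\rm Leb})\}\ge c\min\{\sqrt x,x\}$ for $x>0$. Let $T_1,\dots,T_{d_1}$ be independent, each equal to $\log(1/\lambda_k(\Sigma_s))$ with probability $\lambda_k(\Sigma_s)^s/Z(s)$. Then $Y=\sum_jT_j-L$ has mean zero, and
$$
\Phi\ge c\,Z(s)^{d_1}\tau^{-s}\;\mathbb E\exp\big(-(s-\tfrac12)Y_--(1-s)Y_+\big). \tag{14}
$$
The law of $T_j$ changes with $s$ and may be nearly degenerate. We therefore use the following substitute for a local limit theorem, proved in Section 8.

**Lemma 7.1.** *Let $T_j\ge0$ be finitely many independent integrable variables. Put $L=\sum_j\mathbb ET_j$ and $Y=\sum_jT_j-L$. Suppose that $M\ge4$ and $\sum_j\mathbb E[T_j\mathbb I\{T_j>M\}]\le1/2$. Then $\mathbb P(-M\le Y\le4)$ and $\mathbb P(-4\le Y\le M)$ are both at least $1/(2L+2M)$.*

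With $\theta=(2s-1)/4$, Lemma 2.1 gives $\mathbb Ee^{\theta T_j}\le Z(s-\theta)/Z(s)\le C$. Hence $M=2\theta^{-1}\log(Cd/\theta)$ is admissible, and $M\le C\Lambda^2$.

- If $s\le3/4$, then $d_1\log Z(3/4)\le L$, so $d\le C\Lambda$ and $(s-\frac12)M\le C\log\Lambda$. Use the first event in Lemma 7.1.
- If $s>3/4$, then $M\le C\log(ed)$ and $d_1e^{-C/(1-s)}\le L$, so $(1-s)M\le C\log\Lambda$. Use the second event.

In both cases the expectation in (14) is at least $\Lambda^{-C}$. ∎

### 7.4. Proof of Proposition 3.1

Fix an integer $b\ge2$ and put $J=\lceil4\ell/\log b\rceil$. Let $\mathcal S$ be the union of the grids $\prod_j(b^{-l_j-1}\mathbb Z\cap[0,1])$ over $l\in\mathbb N_0^d$ with $|l|:=\sum_jl_j\le J$. Then
$$
\#\mathcal S\le\binom{J+d}d2^db^{J+d},
$$
which is polynomial in $n$ for fixed $b$ and $\alpha$.

For $t\in[0,1]$, let $t_l=\lceil b^lt\rceil/b^l$. Put $u_0=a_{t_1}$ and $u_l=a_{t_{l+1}}-a_{t_l}$ for $l\ge1$. These are indicators of disjoint intervals of length at most $b^{-l}$, and they sum to $a_t$ almost everywhere.

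Expand each factor of $a_z$ in this way and keep the products with $|l|\le J$. The result is a combination of orthant indicators with corners in $\mathcal S$. For any $\theta\in(0,1)$, its coefficients have absolute sum at most
$$
2^J\binom{J+d}d\le(2/\theta)^J(1-\theta)^{-d}.
$$
Its squared $L^2$ error is at most $\sum_{|l|>J}b^{-|l|}\le b^{-J/2}(1-b^{-1/2})^{-d}$. Choose $\theta$ small and then $b$ large, depending on $\alpha$ and $\delta$. For large $n$ the two bounds are at most $n^\delta$ and $1/n$. Integrating against the measure in (6) completes the proof. ∎

## 8. Proofs of technical lemmas

### 8.1. Proof of Lemma 6.2

With probability at least $1-n^{-2}$, no two design points are within $n^{-5}$ in any coordinate. Each grid interval then contains at most one design coordinate. So each $z_j$ can be moved to an end of its interval without changing $O_z$. This proves the first assertion.

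By (10), there is $s<1$ with $1\le k:=Z(s)^dr^{-s}\le2nr/d$. Take $\Pi$ from (9) with $\tau=r$. Let $Q$ project onto the span of the constants and the restrictions to the design of functions in the range of $\Pi$. Its rank is at most $k+1\le3nr$.

By (9), the function $(a_z-\Pi a_z)^2$ is bounded by $4k$ and has mean at most $kr$. Bernstein's inequality and a union bound give, with probability at least $1-n^{-2}$,
$$
\max_{z\in\mathcal G}|a_z-\Pi a_z|^2\le2nkr+Ckd\ell\le C(nr)^2\ell/d .
$$
The last step uses $nr\ge d$. By the first assertion, this bounds $\rho(Q)^2$. ∎

### 8.2. Proof of Lemma 6.3

We pass from global to local entropy as in [22]. The class $\mathcal F_{\rm DF}^d$ contains at least $e^{2n\eta^2}$ functions that are $\eta$-separated. Some ball of radius $\epsilon$ contains at least $e^{n\eta^2}$ of them. Keep $J=\lceil e^{n\eta^2/32}\rceil$ of these.

For the random design, their squared differences take values in $[0,1]$. By Chernoff's bound, they are $\eta/\sqrt2$-separated in $\|\cdot\|_n$ with probability at least $1-J^2e^{-n\eta^2/8}\ge3/4$.

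Multiply the functions by $\kappa=\min\{V,\sigma/32\}\,\eta/\epsilon$. They remain entirely monotone and have variation at most $V$. The Kullback-Leibler divergences between the resulting models are at most $2n\kappa^2\epsilon^2/\sigma^2\le(\log J)/16$. By Fano's inequality, every test has average error at least $3/4$. Applying this to the minimum distance test shows that every estimator has loss at least $\kappa^2\eta^2/8$ with average probability at least $1/2$. ∎

### 8.3. Proof of Lemma 6.4

Put $w(x)=\log(nv(x))$. If $X$ is uniform on $[z,\mathbf 1]$, then $w(X)$ is distributed as $w(z)-\Gamma$. Note that $B\ge n^{1/3}$. We build $\omega$ from three functions.

*The first function* handles small orthants. Let $h=\min\{1,e^{-w}\}$ and $D(z)=n\int a_zh$. Direct integration gives
$$
\int h=\bar p,\qquad D(z)\ge e^{w}\,\mathbb P(\Gamma\ge w)=\sum_{j<d}\frac{w^j}{j!}\quad\text{when }w=w(z)\ge0. \tag{15}
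$$

*The second function* handles orthants of intermediate size. Let $U_1,\dots,U_d$ be independent and uniform on $[-2,2]$. With $k$ running over integers, define
$$
\phi(w)=\sum_{2d\le k\le2\log B}e^{k/2}\,\mathbb P(w+U_1+\dots+U_d\ge k),\qquad g(x)=e^{-w(x)}\phi^{(d)}(w(x)).
$$
Then $0\le\phi\le3B$, and $\phi$ vanishes for $w\le0$. Its $(d-1)$th derivative is Lipschitz. The $d$th derivative of the $k$th summand is
$$
e^{k/2}4^{-d}\sum_{\varepsilon\in\{\pm1\}^d}\varepsilon_1\cdots\varepsilon_d\;\mathbb I\Big\{w+2\sum_j\varepsilon_j\ge k\Big\}.
$$
Since $\mathbb I\{t\ge0\}\le e^{t/2}$, its absolute value is at most $e^{w/2}((e+e^{-1})/4)^d\le e^{w/2}$. Thus $|g(x)|\le2\ell\sqrt{h(x)}$, with no factor exponential in $d$. Taylor's formula gives
$$
n\int a_zg=\int_0^\infty\frac{t^{d-1}}{(d-1)!}\,\phi^{(d)}(w(z)-t)\,dt=\phi(w(z)).
$$

We claim that
$$
\phi(w(z))+1+D(z)\ge e^{-2}\min\{\sqrt{nv(z)},B\}. \tag{16}
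$$
Let $w'=\min\{w(z),2\log B\}$. If $w'\le0$ the claim is trivial. If $w'>2d$, use the summand $k=\lfloor w'\rfloor$ of $\phi$. Otherwise use the term $j=\lceil w'/2\rceil-1$ in (15), which is at least $(2j)^j/j!\ge e^{j-1}$.

*The third function* handles the free intercept. Let $b=B/n$ and $\chi(x)=\sum_j\mathbb I\{x_j<b\}$. We set
$$
F=g+\ell^{11}h-\ell^2\chi,\qquad\bar F=\frac1n\sum_iF(x_i),\qquad\omega_i=F(x_i)-\bar F .
$$
Then $\omega([n])=0$.

*Concentration.* Work on $\mathcal E$, so that only corners $z\in\mathcal G$ need be considered. We have $\log\#\mathcal G\le6\ell^2$. By Bernstein's inequality, with probability at least $1-n^{-2}$,
$$
\Big|u(O_z)-n\int a_zu\Big|\le C\ell\Big(n\int a_zu^2\Big)^{1/2}+C\ell^2\|u\|_\infty \tag{17}
$$
for all $z\in\mathcal G$ and $u\in\{1,h,g,\chi\}$. For large $n$ this gives
$$
|g(O_z)-\phi(w(z))|\le C\ell^3\sqrt{1+D(z)}\le B,\qquad\ell^{11}h([n])\le2B,\qquad\chi([n])=(d+o(1))B .
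$$
Hence $-\bar F=\ell^2b\,(d+o(1))$, where $o(1)$ is uniform in $d$. The upper bounds in the lemma follow:
$$
\omega(O_z)\le6B+n|\bar F|\le C\ell^3B,\qquad
|\omega|^2\le3(4\ell^2+\ell^{22})\,h([n])+3\ell^4d\,\chi([n])\le C\ell^{11}B .
$$

For the lower bound we may assume that $O=O_z$ is nonempty. It then contains a maximal design point $x_i$. Applying (17) with $u=1$ to a grid corner representing $O_{x_i}=\{i\}$ gives $nv(x_i)\le C\ell^2$. Thus $h(O)\ge c\ell^{-2}$. Also $h(O)\ge D(z)/2-C\ell^2$ by (17). Together these give
$$
h(O)\ge c\ell^{-4}(1+D(z)). \tag{18}
$$

*Case 1: some $z_j\ge b$.* Write $v=v(z)$. One summand of $\chi$ vanishes on $[z,\mathbf 1]$, so $n\int a_z\chi\le(d-1)Bv$. By (17),
$$
\chi(O)\le(d-\tfrac34)Bv+C\ell^4,\qquad\#O\ge nv\big(1-\tfrac1{4d}\big)-C\ell^3 .
$$
Since $-\bar F\ge\ell^2b(d-\frac14)$, we obtain $-\ell^2\chi(O)-\bar F\,\#O\ge-C\ell^6$. With (18),
$$
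\omega(O)\ge\phi(w(z))-C\ell^3\sqrt{1+D(z)}+c\ell^7(1+D(z))-C\ell^6\ge\phi(w(z))+\ell^6(1+D(z)).
$$
Now (16) and $\#O\le2nv+C\ell^2$ give $\omega(O)\ge c\min\{\sqrt{\#O},B\}$.

*Case 2: all $z_j<b$.* Let $h_j(x)$ be $h(x)$ with the $j$th coordinate replaced by $1/2$. Since $h$ is nondecreasing, $\int h_j\le2\bar p$, and $h\le h_j$ where $x_j\le1/2$.

List the design points in increasing order of their $j$th coordinates. The values of $h_j$ in this order are i.i.d., so their running means form a reverse martingale. By the maximal inequality, all these means, for all $j$, are at most $\ell^{-11}$ with probability at least $1-2d\ell^{11}\bar p$.

The set $O^c$ is a union of $d$ initial segments of these lists. Hence $\ell^{11}h(O^c)\le d\,\#O^c$. On $O^c$ we also have $\chi\ge1$ and $g\le2\ell$, while $|\bar F|\le2\ell$ because $b\le\ell^{-2}$. Therefore
$$
\omega(O)=-\omega(O^c)\ge(\ell^2-5\ell)\,\#O^c\ge\#O^c .
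$$
Since $\bar p\ge1/n$, the total exceptional probability is at most $C\ell^{12}\bar p$. ∎

### 8.4. Proof of Lemma 7.1

If $\mathbb EY_+\le1$, then $\mathbb E|Y|\le2$ and $\mathbb P(|Y|\le4)\ge1/2$. Suppose that $\mathbb EY_+>1$. We use a resampling identity familiar from Stein's method (see [10]). Let $Y^{(j)}$ be $Y$ with $T_j$ replaced by an independent copy $T_j'$. By exchangeability,
$$
\mathbb EY_+=\sum_j\mathbb E\big[(T_j-T_j')\mathbb I\{Y>0\}\big]=\sum_j\mathbb E\big[(T_j-T_j')\mathbb I\{Y^{(j)}\le0<Y\}\big].
$$
Since $T_j'\ge0$, the assumption on $M$ gives
$$
\frac12\le\sum_j\mathbb E\big[T_j\,\mathbb I\{T_j\le M,\ Y^{(j)}\le0<Y\}\big].
$$
On the $j$th event, $0<Y\le M$ and $-M\le Y^{(j)}\le0$. Since $\sum_jT_j=Y+L$, the first fact bounds the sum by $(L+M)\,\mathbb P(0<Y\le M)$. Since $T_j$ is independent of $Y^{(j)}$, the second bounds it by $L\,\mathbb P(-M\le Y\le0)$. ∎
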